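\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\Ac{{\cal A}}
\newcommand\Bc{{\cal B}}
\newcommand\Gc{{\cal G}}
\newcommand\Nc{{\cal N}}
\newcommand\Sc{{\cal S}}
\newcommand\xc{{\cal X}}
\newcommand\yc{{\cal Y}}
\newcommand\Pe{P_{\rm e}}
\newcommand\Epv{E_{\rm PV}}
\newcommand\Esp{E_{\rm sp}}
\newcommand\Ex{\mathbb{E}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{The Poor-Verd\'u Conjecture Holds for Positive Discrete Memoryless Channels and the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poor and Verd\'u conjectured that the reliability function of a channel equals the best exponent of the lower tail of its information density. The conjecture is false for the binary erasure channel, and has been reported to fail throughout the class of discrete memoryless channels (DMCs). It is shown here to hold, at every positive rate, for all DMCs with positive transition probabilities (including the binary symmetric channel), for the power-constrained additive white Gaussian noise channel, and for finite-state channels with a positive kernel. For these channels the generalized Poor-Verd\'u bound is also exact for every finite tilting parameter $\theta\ge1$. The proof rests on a reverse Poor-Verd\'u inequality with no additive slack. Conversely, among DMCs with no zero-error capacity and no unused output letter, every nonempty pattern of zero transitions supports a counterexample.
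\end{abstract}

\section{Introduction}

From their error bound for multihypothesis testing, Poor and Verd\'u \cite{pv} deduced that the reliability function of a channel is at most
\begin{equation}\label{epv}
\Epv(R)\triangleq\sup_{\{P_{X^n}\}}\ \liminf_{n\to\infty}-\frac1n\log\Pr\big[i(X^n;Y^n)\le nR\big],
\end{equation}
where $i$ is the information density and the supremum is over all sequences of input distributions. They conjectured that equality holds. This would give an information-spectrum formula for the reliability function at all rates, including the low rates at which the classical bounds \cite{SGB67,gallager} disagree.

Alajaji, Chen and Rached \cite{vio} disproved the conjecture for the binary erasure channel (BEC). Chen and Alajaji \cite{gpv,gpvtr} then generalized the bound with a tilting parameter $\theta\ge1$. They showed that the limit $\theta\to\infty$ is exact for channels without decoder ties, and reported numerical evidence that $\theta=1$ is loose for the binary symmetric channel (BSC). Chang, Chen, Alajaji and Han proved that the limit $\theta\to\infty$ is exponentially tight for the BSC, first at zero rate \cite{src} and then for all codes \cite{ties}. In that limit, the bound is the error probability of the code with ties disregarded. As for the original bound \eqref{epv}, Polyanskiy \cite{pol} stated a negative resolution of the conjecture for discrete memoryless channels (DMCs). This is summarized in \cite[Sec.~I]{ties} as saying that \eqref{epv} is the sphere-packing exponent for that entire class.

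In this paper, we prove that the original conjecture is true, at every rate $R>0$, for every DMC whose transition probabilities are all positive. In particular it is true for the BSC, so the statements above need correction (see Remark~\ref{rem-earlier}). We also prove it for finite-input memoryless channels with mutually absolutely continuous output laws, for the power-constrained additive white Gaussian noise (AWGN) channel, and for finite-state channels with a positive kernel. The resulting formula is a multi-letter one, and we do not evaluate it in closed form.

What has to be shown is that every input distribution with a small lower tail yields a good code, even when its support is exponentially larger than the code. The bounds of Feinstein and Shannon \cite{feinstein,shannon} give $M$ codewords with error probability at most $\Pr[i\le\gamma]+Me^{-\gamma}$. Making the second term exponentially small costs a positive amount of rate. We show that, after expurgation, this term can be multiplied by the tail probability itself, at a subexponential cost. For the BSC with crossover probability $0<p<\frac12$, the least error probability $\Pe(n,M)$ of $M$ codewords of length $n$ then satisfies
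\begin{equation}\label{bsc}
\frac12\inf_{P_{X^n}}\Pr\Big[i(X^n;Y^n)\le\log\frac M2\Big]\le\Pe(n,M)\le2\inf_{P_{X^n}}\Pr\Big[i(X^n;Y^n)\le\log\Big(24\,\frac{1-p}p\,nM\Big)\Big]
\end{equation}
for all $n$ and $M$.

The idea of comparing an error event with the outputs one letter away from it comes from the analysis of ties in \cite{src,ties}. We combine it with the averaging over a competing codeword used in \cite{shannon,ppv}, with expurgation \cite{gallager}, and with the standard path argument for isoperimetry on product spaces \cite{js}. Isoperimetry was applied to decoding regions by Tillich and Z\'emor \cite{tz}. Here it is applied to a level set of the information density, under the output law of the \emph{competing} codeword.

Section~II derives the reverse inequality. Section~III proves the conjecture for the channels listed above. Section~IV treats DMCs with zero transitions, and Section~V concludes. Logarithms are natural.

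\section{A Reverse Form of the Generalized Poor-Verd\'u Bound}

Fix a blocklength $n$. We write $x,u$ for input words, $y$ for an output word, and $a,b$ for input and output letters. The output law $W_x$ has a finite, jointly measurable density $w(y|x)$ with respect to a $\sigma$-finite measure. Let $\Pe(n,M)$ be the infimum of the average error probability over codes with $M$ codewords, not necessarily distinct. It is nondecreasing in $M$, since the worst codeword can always be deleted.

For an input distribution $P$ and $1\le\theta<\infty$, the tilted information density of \cite{gpvtr} is
$$j(x;y)\triangleq\log\frac{w(y|x)^\theta}{\int w(y|u)^\theta\,P(du)},$$
with $j(x;y)=-\infty$ if $w(y|x)=0$. For $\theta=1$ it is the information density $i(x;y)$. Put
$$F_n^{(\theta)}(\gamma)\triangleq\inf_P\ \Pr[j(X;Y)\le\gamma],$$
where $X\sim P$ and $Y$ is the resulting output. We first recall the known direction, with a short proof.

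\begin{lemma}[Generalized Poor-Verd\'u bound \cite{pv,gpv}]\label{lem-pv}
For all $M\ge1$ and $0<\alpha<1$,
$$\Pe(n,M)\ge(1-\alpha)\,F_n^{(\theta)}\big(\log(\alpha M)\big).$$
\end{lemma}
\begin{IEEEproof}
Let $P$ be the input distribution induced by a code. Given $y$, order the messages so that their posterior probabilities satisfy $p_1\ge\dots\ge p_M$. The least conditional error probability is $1-p_1$. Put $t_m=p_m^\theta/\sum_lp_l^\theta=e^{j(x_m;y)}/M$, and note that $t_1\ge p_1$. If $t_1>\alpha$, the messages with $t_m\le\alpha$ have total posterior probability at most $1-p_1$. If $t_1\le\alpha$, then $1-p_1\ge1-\alpha$. In both cases $1-p_1\ge(1-\alpha)\sum_mp_m\one\{t_m\le\alpha\}$. Now average over $y$.
\end{IEEEproof}

To reverse this bound, we attach a measure $\mu_{x,u}$ to each pair of inputs. For $\theta=1$, let $\mu_{x,u}=W_u$. For $\theta>1$, let $\mu_{x,u}$ have density $w(y|u)^\theta w(y|x)^{1-\theta}$; in this case we assume throughout that $w>0$ and that $\mu_{x,u}$ is finite. By Jensen's inequality, its total mass is at least one. Hence its normalization $V_{x,u}$ is a probability measure with $V_{x,u}\le\mu_{x,u}$. By Tonelli's theorem, every measurable $g\ge0$ that vanishes where $w(\cdot|x)=0$ satisfies
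\begin{equation}\label{avg}
\int\Big(\int g\,d\mu_{x,u}\Big)P(du)=\int g(y)\,e^{-j(x;y)}\,W_x(dy).
\end{equation}

Given $P$ and a threshold $\gamma$, define
$$\Ac_x\triangleq\{y:j(x;y)>\gamma\},\qquad\Nc_x\triangleq\{y:j(x;y)\le\gamma\}.$$
Taking $g$ to be the indicator of $\Ac_x$ in \eqref{avg} gives the classical estimate
\begin{equation}\label{classical}
\int\mu_{x,u}(\Ac_x)\,P(du)\le e^{-\gamma}.
\end{equation}
For a number $K\ge1$, say that $u$ is \emph{close} to $x$ if $\mu_{x,u}(\Ac_x)>1/K$. We call $K$ \emph{admissible} (for the given channel, $n$ and $\theta$) if, for every $P$, $\gamma$ and $x$,
\begin{equation}\label{adm}
\int_{\{u\text{ not close to }x\}}\mu_{x,u}(\Ac_x)\,P(du)\le Ke^{-\gamma}\,W_x(\Nc_x).
\end{equation}
Thus discarding the close inputs gains the factor $KW_x(\Nc_x)$ over \eqref{classical}. The next lemma shows that they are rare enough to be discarded.

\begin{lemma}[Reverse Poor-Verd\'u bound]\label{lem-rev}
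If $K$ is admissible, then for all $M\ge1$ and $0<\alpha<1$,
$$\Pe(n,M)\le\frac1{1-\alpha}\,F_n^{(\theta)}\Big(\log\frac{6KM}\alpha\Big).$$
\end{lemma}
\begin{IEEEproof}
Fix $P$, and put
$$\gamma=\log\frac{6KM}\alpha,\qquad\eta=2MKe^{-\gamma}=\frac\alpha3,\qquad\pi=\Pr[j(X;Y)\le\gamma].$$
Draw words $X_1,\dots,X_{2M}$ independently from $P$. Call an index $m$ \emph{good} if no $X_l$ with $l\ne m$ is close to $X_m$. By \eqref{classical} and Markov's inequality, the inputs close to any fixed $x$ have $P$-probability at most $Ke^{-\gamma}$. So each index is good with probability at least $1-\eta$.

Define
$$e_m\triangleq W_{X_m}(\Nc_{X_m})+\sum_{l\ne m}\mu_{X_m,X_l}(\Ac_{X_m})\,\one\{X_l\text{ not close to }X_m\}.$$
By \eqref{adm}, $\Ex[e_m]\le(1+\eta)\pi$. Moreover, for all $x$ and $u$,
$$W_x\big(\Ac_x\cap\{y:w(y|u)\ge w(y|x)\}\big)\le\mu_{x,u}(\Ac_x).$$
Hence, in any subcode containing a good index $m$, the maximum-likelihood error probability of message $m$ is at most $e_m$, however ties are broken.

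Let $G$ be the number of good indices. Since $G\,\one\{G\ge M\}\ge2G-2M$, we have
$$\Ex\big[G\,\one\{G\ge M\}\big]\ge2M(1-2\eta)>0.$$
With $r=\pi(1+\eta)/(1-2\eta)$, it follows that
$$\Ex\Big[\Big(\sum_{m=1}^{2M}e_m-rG\Big)\one\{G\ge M\}\Big]\le0.$$
So some realization has $G\ge M$ and $\sum_me_m\le rG$. Keep the $M$ good indices with the smallest $e_m$. The resulting code has average error probability at most $r$, and $r\le\pi/(1-3\eta)=\pi/(1-\alpha)$. Taking the infimum over $P$ completes the proof.
\end{IEEEproof}

It remains to find a small admissible $K$. For a memoryless channel, let $W_a$ and $V_{a,a'}$ be the single-letter versions of the laws above, with densities $w(\cdot|a)$ and $v_{a,a'}$.

\begin{lemma}\label{lem-mem}
Consider a memoryless channel. Suppose that $\Lambda\ge1$ and $0<\beta\le1$ satisfy
\begin{equation}\label{beta}
V_{a,a'}\{b:v_{a,a'}(b)\le\Lambda\,w(b|a)\}\ge\beta
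\end{equation}
whenever $W_a$ and $W_{a'}$ are not mutually singular. Then $K=2n\Lambda\beta^{-n}$ is admissible.
\end{lemma}
\begin{IEEEproof}
Fix $P$, $\gamma$ and $x$. Let $y^{k,b}$ be the word $y$ with its $k$th letter replaced by $b$, and put
$$g(y)\triangleq\one\{y\in\Ac_x\}\sum_{k=1}^nW_{x_k}\{b:y^{k,b}\in\Nc_x\}.$$
Redrawing one letter preserves the product law $W_x$. Therefore
\begin{equation}\label{gbound}
\int g\,dW_x\le n\,W_x(\Nc_x).
\end{equation}
We claim that every $u$ that is not close to $x$ satisfies
\begin{equation}\label{claim}
\mu_{x,u}(\Ac_x)\le2\Lambda\beta^{-n}\int g\,d\mu_{x,u}.
\end{equation}
If $W_{x_k}$ and $W_{u_k}$ are mutually singular for some $k$, the left side is zero, because $w(\cdot|x)>0$ on $\Ac_x$. Otherwise write $V=V_{x,u}=\prod_kV_k$, where $V_k=V_{x_k,u_k}$. Let $U_k$ be $V_k$ conditioned on the set in \eqref{beta}. As measures,
\begin{equation}\label{dom}
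U_k\le\beta^{-1}V_k\qquad\text{and}\qquad U_k\le\Lambda\beta^{-1}W_{x_k}.
\end{equation}
Draw $Y\sim V$ and $Y'\sim\prod_kU_k$ independently, and join them by the path
\begin{equation}\label{path}
Y^{(k)}\triangleq(Y'_1,\dots,Y'_k,Y_{k+1},\dots,Y_n),\qquad0\le k\le n.
\end{equation}
Since $u$ is not close to $x$, we have $\Pr[Y'\in\Ac_x]\le\beta^{-n}V(\Ac_x)\le\beta^{-n}/K\le\frac12$. A path from $\Ac_x$ to $\Nc_x$ must leave $\Ac_x$ at some step. Hence
\begin{equation}\label{cross}
\tfrac12V(\Ac_x)\le\Pr[Y\in\Ac_x,\,Y'\in\Nc_x]\le\sum_{k=1}^n\Pr\big[Y^{(k-1)}\in\Ac_x,\,Y^{(k)}\in\Nc_x\big].
\end{equation}
By \eqref{dom}, the law of $Y^{(k-1)}$ is at most $\beta^{-(k-1)}V$. The new letter $Y'_k$ is independent of $Y^{(k-1)}$, and its law is at most $\Lambda\beta^{-1}W_{x_k}$. So the sum in \eqref{cross} is at most $\Lambda\beta^{-n}\int g\,dV$. Multiplying by the total mass of $\mu_{x,u}$ proves \eqref{claim}.

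The function $g$ does not depend on $u$, and $j>\gamma$ wherever $g>0$. Integrating \eqref{claim} over $u$ and using \eqref{avg} and \eqref{gbound}, we bound the left side of \eqref{adm} by
$$2\Lambda\beta^{-n}\int g\,e^{-j}\,dW_x\le2n\Lambda\beta^{-n}e^{-\gamma}\,W_x(\Nc_x),$$
as required.
\end{IEEEproof}

For a DMC with positive entries, put $\rho=\max_{a,a',b}w(b|a')/w(b|a)$. Then \eqref{beta} holds with $\Lambda=\rho^\theta$ and $\beta=1$, and the three lemmas give the following.

\begin{corollary}\label{cor-two}
For a DMC with positive transition probabilities, all $n,M\ge1$, $1\le\theta<\infty$ and $0<\alpha<1$,
$$(1-\alpha)\,F_n^{(\theta)}\big(\log(\alpha M)\big)\le\Pe(n,M)\le\frac1{1-\alpha}\,F_n^{(\theta)}\Big(\log\frac{12\,n\rho^\theta M}\alpha\Big).$$
\end{corollary}

The two thresholds differ by $\log n+O(1)$, however small the error probability is. The choice $\theta=1$, $\alpha=\frac12$ gives \eqref{bsc}.

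\section{Exponential Tightness of the Poor-Verd\'u Bound at All Positive Rates}

For $R>0$, define
$$E(R)\triangleq\liminf_{n\to\infty}-\frac1n\log\Pe(n,\lceil e^{nR}\rceil),\qquad\Epv^{(\theta)}(R)\triangleq\liminf_{n\to\infty}-\frac1n\log F_n^{(\theta)}(nR).$$
The inputs in \eqref{epv} may be chosen separately for each $n$, so $\Epv^{(1)}=\Epv$. The function $E$ is nonincreasing, and we write $E(R^-)$ and $E(R^+)$ for its one-sided limits. For a given $\theta$, we consider three classes of channels.

\begin{itemize}
\item[(A)] Memoryless channels on arbitrary alphabets with $w(b|a)>0$, whose likelihood ratios $\ell_{a,a'}(b)=w(b|a')/w(b|a)$ satisfy
$$\tau(\Lambda)\triangleq\sup_{a,a'}\int\ell_{a,a'}^\theta\,\one\{\ell_{a,a'}^\theta>\Lambda\}\,dW_a\longrightarrow0\quad\text{as }\Lambda\to\infty.$$
\item[(B)] The AWGN channel with unit noise variance, whose inputs are the words $x\in\mathbb R^n$ with $\|x\|^2\le n\Gamma$.
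\item[(C)] Finite-state channels with finite alphabets $\xc,\yc$ and a fixed initial distribution $q$,
$$w(y|x)=\sum_{s_0,\dots,s_n}q(s_0)\prod_{k=1}^nT(y_k,s_k|x_k,s_{k-1}),$$
where every entry of the stochastic kernel $T$ is at least some $c>0$.
\end{itemize}

For every $\theta$, class (A) contains all DMCs with positive entries and all finite-input Gaussian channels. For $\theta=1$, it contains every finite-input memoryless channel whose output laws are mutually absolutely continuous. Class (C) contains the Gilbert--Elliott channels whose parameters all lie in $(0,1)$.

\begin{theorem}\label{thm-main}
Let $1\le\theta<\infty$, and let the channel belong to class (A), (B) or (C). Then $E$ is continuous on $(0,\infty)$, and
$$E(R)=\Epv^{(\theta)}(R)\qquad\text{for every }R>0.$$
\end{theorem}

The proof follows the idea of Lemma~\ref{lem-mem}. If $u$ is not close to $x$, then $\Ac_x$ is a small set under $V_{x,u}$, so its boundary carries a sizable share of its mass. Averaging over $u$ turns that boundary mass into about $e^{-\gamma}$ times its $W_x$-probability. Under $W_x$, in turn, the boundary is not much more likely than $\Nc_x$. This gives an admissible $K$ of negligible exponent and proves the theorem wherever $E$ is continuous. A shortening argument then shows that $E$ has no jumps.

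\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
\begin{enumerate}
\item \emph{An admissible constant for class (A).}
The single-letter measure $\mu_{a,a'}$ has mass between $1$ and $\Lambda+\tau(\Lambda)$, which is finite for large $\Lambda$. Hence $v_{a,a'}\le\ell_{a,a'}^\theta\,w(\cdot|a)$, and \eqref{beta} holds with $\beta=1-\tau(\Lambda)$ for all large $\Lambda$. By Lemma~\ref{lem-mem},
\begin{equation}\label{KA}
K_n=2n\Lambda\,(1-\tau(\Lambda))^{-n}
\end{equation}
is admissible.

\item \emph{An admissible constant for class (B).}
We show that
\begin{equation}\label{KB}
K_n=5\big(1+2\theta\sqrt{n\Gamma}\big)
\end{equation}
is admissible. Here $V=V_{x,u}$ is Gaussian with mean $x+\theta(u-x)$ and identity covariance, and
$$e^{-j(x;y)}=\int\exp\Big\{\theta\langle u-x,y\rangle-\frac\theta2\big(\|u\|^2-\|x\|^2\big)\Big\}P(du).$$
So $j(x;\cdot)$ is Lipschitz with constant $2\theta\sqrt{n\Gamma}$. Put $h=(1+2\theta\sqrt{n\Gamma})^{-1}$. Let $\Bc$ be the set of points of $\Nc_x$ at distance less than $h$ from $\Ac_x$. Then $j>\gamma-1$ on $\Bc$.

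Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality \cite{borell,st} states that the $h$-neighborhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+h)$. If $u$ is not close to $x$ and $V(\Ac_x)>0$, then $V(\Ac_x)=\Phi(t)$ with $t\le0$. Concavity of $\log\Phi$ gives $\Phi(t+h)/\Phi(t)\ge\Phi(h)/\Phi(0)$. Therefore
$$V(\Bc)\ge(2\Phi(h)-1)\,V(\Ac_x)\ge\tfrac23h\,V(\Ac_x).$$
The last step uses the concavity of $\Phi$ on $[0,1]$ and $2\Phi(1)-1>\frac23$. By \eqref{avg}, the left side of \eqref{adm} is at most
$$\frac3{2h}\int_{\Bc}e^{-j}\,dW_x\le\frac{3e}{2h}\,e^{-\gamma}\,W_x(\Nc_x).$$
Since $3e/2<5$, this proves the admissibility of \eqref{KB}.

\item \emph{An admissible constant for class (C).}
We show that
\begin{equation}\label{KC}
K_n=2n^2|\yc|\,c^{1-4\theta}
\end{equation}
is admissible. Let $\Bc$ now be the set of words of $\Ac_x$ that differ in one letter from a word of $\Nc_x$. Changing one output letter changes $w(y|x)$ by a factor of at most $1/c$. Hence
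\begin{equation}\label{fsc1}
W_x(\Bc)\le n|\yc|\,c^{-1}\,W_x(\Nc_x).
\end{equation}

Fix $1\le k<n$. Splitting the sum according to the state $s_k=s$ gives $w(y|x)=\sum_sf_s(y_1^k)\,h_s(y_{k+1}^n)$. Only the first factor of each term of $h_s$ depends on $s$, so $h_s\ge c\,h_{s'}$ for all $s,s'$. Thus $c\,fh\le w(\cdot|x)\le fh$, where $f=\sum_sf_s$ and $h=\max_sh_s$. Applying this to both $x$ and $u$, we find positive functions $\tilde f,\tilde h$ such that $V=V_{x,u}$ satisfies
$$c^{2\theta-1}\tilde f(y_1^k)\,\tilde h(y_{k+1}^n)\le V(y)\le\tilde f(y_1^k)\,\tilde h(y_{k+1}^n).$$
If $z,z'$ arise from $y,y'$ by exchanging their first $k$ letters, it follows that $V(y)V(y')\le c^{2-4\theta}V(z)V(z')$.

Now draw $Y$ and $Y'$ independently from $V$, and form the path \eqref{path}. Summing the last inequality over $z'$ shows that each $Y^{(k)}$ has law at most $c^{2-4\theta}V$. If $u$ is not close to $x$, then $V(\Ac_x)\le\frac12$, so \eqref{cross} holds and yields
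$$V(\Ac_x)\le2n\,c^{2-4\theta}\,V(\Bc).$$
Since $j>\gamma$ on $\Bc$, combining this with \eqref{avg} and \eqref{fsc1} proves the admissibility of \eqref{KC}.

\item \emph{Passing to exponents.}
Consider any channel with admissible constants satisfying $\limsup_n\frac1n\log K_n\le\Delta$. Let $0<R'<R-\Delta$ and $R''>R$. Lemmas~\ref{lem-pv} and~\ref{lem-rev} with $\alpha=\frac12$ give, for large $n$,
$$\tfrac12\Pe(n,\lceil e^{nR'}\rceil)\le F_n^{(\theta)}(nR)\le2\Pe(n,\lceil e^{nR''}\rceil).$$
Hence
\begin{equation}\label{sandwich}
E(R^+)\le\Epv^{(\theta)}(R)\le E\big((R-\Delta)^-\big).
\end{equation}
The first inequality holds for all $R>0$, and the second for $R>\Delta$. By \eqref{KB} and \eqref{KC}, we may take $\Delta=0$ in classes (B) and (C). By \eqref{KA}, we may take $\Delta$ arbitrarily small in class (A). In all three classes, therefore, $E(R^+)\le\Epv^{(\theta)}(R)\le E(R^-)$. It remains to prove that $E(R^+)\ge E(R^-)$.

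\item \emph{Shortening a code.}
Fix $R>0$ and $0<\delta<1$. We claim that there are constants $\beta\in(e^{-R/2},1]$ and $D<\infty$ such that
\begin{equation}\label{short}
\Pe(n-k,M')\le2e^{Dk}\,\Pe(n,M)^{1-\delta}
\end{equation}
whenever $1\le k<n$ and $1\le M'\le\beta^kM/2$. Take any code $x_1,\dots,x_M$ of length $n$ and a decoder, with average error probability $\varepsilon$. It suffices to prove \eqref{short} with $\varepsilon$ in place of $\Pe(n,M)$.

\emph{Class (A).} Choose $\Lambda\ge1$ with $\beta=1-\tau(\Lambda)>e^{-R/2}$, and fix an input letter $a_0$. For every $a$,
$$W_{a_0}\{\ell_{a,a_0}>\Lambda\}=\int\ell_{a,a_0}\one\{\ell_{a,a_0}>\Lambda\}\,dW_a\le\tau(\Lambda).$$
Let $\Gc_m$ consist of the $z\in\yc^k$ with $w(z_l|a_0)\le\Lambda\,w(z_l|x_{m,n-k+l})$ for all $l\le k$. Let $\varepsilon_m(z)$ be the error probability of message $m$ when the last $k$ outputs are replaced by $z$. Put
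$$L(z)=\sum_m\one\{z\in\Gc_m\},\qquad H(z)=\sum_m\varepsilon_m(z)\,\one\{z\in\Gc_m\}.$$
When the letters of $z$ are drawn independently from $W_{a_0}$, we have $\Ex[H]\le\Lambda^kM\varepsilon$ and $\Ex[L]\ge\beta^kM$. The latter implies $\Ex[L\,\one\{L\ge\beta^kM/2\}]\ge\beta^kM/2$. As in Lemma~\ref{lem-rev}, some $z$ has $L(z)\ge\beta^kM/2$ and $H(z)\le2(\Lambda/\beta)^k\varepsilon L(z)$. Keep the messages with $z\in\Gc_m$, delete the last $k$ letters of their codewords, and let the receiver append $z$. This proves \eqref{short} with $D=\log(\Lambda/\beta)$.

\emph{Class (B).} Permute the coordinates so that the last $k$ carry the least total energy. At least half of the codewords then have energy at most $2k\Gamma$ in these coordinates. Keep those codewords; their average error probability is at most $2\varepsilon$. For each such $x$, form $\tilde x$ by multiplying the first $n-k$ coordinates by $\sqrt{1-k/n}$ and setting the others to zero. Then
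$$\|\tilde x\|^2\le(n-k)\Gamma,\qquad\|\tilde x-x\|^2\le(k/n)^2n\Gamma+2k\Gamma\le3k\Gamma.$$
For any event $\cal E$, H\"older's inequality gives
$$W_{\tilde x}({\cal E})\le W_x({\cal E})^{1-\delta}\exp\Big\{\frac{1-\delta}{2\delta}\|\tilde x-x\|^2\Big\}.$$
The last $k$ outputs are now pure noise, which the receiver can generate itself. Averaging over messages with Jensen's inequality proves \eqref{short} with $\beta=1$ and $D=3\Gamma/(2\delta)$.

\emph{Class (C).} Delete the last $k$ letters of each codeword, and let the receiver append a fixed word $z\in\yc^k$. Given any input and any first $n-k$ outputs, the continuation $z$ has probability at least $c^k$. So the new error probability is at most $c^{-k}\varepsilon$. This proves \eqref{short} with $\beta=1$ and $D=\log(1/c)$.

\item \emph{Continuity.}
Choose $0<\kappa<1$ with $D\kappa\le\delta$. Put $R_1=(1-\kappa/4)R$, and choose $R_2$ with
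$$R<R_2<\frac{1-3\kappa/4}{1-\kappa}\,R.$$
Let $k=\lfloor\kappa n\rfloor$, $M=\lceil e^{nR_1}\rceil$ and $M'=\lceil e^{(n-k)R_2}\rceil$. Since $\beta>e^{-R/2}$, we have $M'\le\beta^kM/2$ for large $n$. As $n$ grows, $n-k$ takes every large integer value. So \eqref{short} gives $(1-\kappa)E(R_2)\ge(1-\delta)E(R_1)-\delta$. By monotonicity,
$$E(R^+)\ge(1-\delta)E(R^-)-\delta.$$
Letting $\delta\to0$ completes the proof.
\end{enumerate}
\end{IEEEproof}

The reliability function $E^*(R)$ of \cite{pv} requires code rates strictly above $R$, and lies between $E(R^+)$ and $E(R)$. The refined bounds of \cite{vio} and \cite[Thm.~3]{gpvtr} for finite $\theta$ use only inputs that are uniform on their support, and lie between $E^*(R)$ and $\Epv^{(\theta)}(R)$. Under the hypotheses of Theorem~\ref{thm-main}, all these quantities therefore coincide. Together with the known zero-rate exponent of the BSC \cite{SGB67,gallager}, the theorem gives the following.

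\begin{corollary}\label{cor-bsc}
For the BSC with $0<p<\frac12$ and every $1\le\theta<\infty$, we have $\Epv^{(\theta)}(R)=E(R)$ for all $R>0$. In particular,
$$\lim_{R\downarrow0}\Epv(R)=-\tfrac14\log\big(4p(1-p)\big).$$
\end{corollary}

Thus the zero-rate exponent reached in \cite{src} through $\theta\to\infty$ is already reached at $\theta=1$. The two results are of different kinds: \cite{src,ties} compare a bound with the error probability of each individual code, whereas Corollary~\ref{cor-bsc} concerns the optimum over all input distributions.

\begin{remark}\label{rem-earlier}
The limit in Corollary~\ref{cor-bsc} is half of the sphere-packing exponent at rate zero. The corollary therefore contradicts the statement in \cite{ties}, attributed there to \cite{pol}, that the Poor-Verd\'u bound equals the sphere-packing exponent for all DMCs. It also contradicts the numerical conclusion about the BSC in \cite{gpvtr}.

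There is no conflict with the fact that the minimax meta-converse of \cite{ppv,pol} has the sphere-packing exponent. The derivation of the Poor-Verd\'u bound from the meta-converse \cite[Lemma~2]{vcfm} needs the side condition
$$P_{X,Y}[i>\gamma]\le M\,(P_X\times P_Y)[i>\gamma].$$
This holds for an input induced by $M$ codewords, because then $i\le\log M$. It need not hold for a general input, so the comparison does not survive the optimization over all inputs.

For a direct check, take the uniform input on $\{0,1\}^n$, which is optimal in the minimax converse for the BSC \cite{pol}. The per-letter information density satisfies $\Ex[e^{-i}]=1$, so $\Ex[e^{-si}]\ge1$ for $s\ge1$. By Cram\'er's theorem, $\Pr[i(X^n;Y^n)\le nR]$ has exponent
$$\max_{0\le s\le1}s\big[\log2-H_{1-s}(p)-R\big]\le\max_{0\le s\le1}s\big[\log2-H_{1/(1+s)}(p)-R\big],$$
where $H_t$ is the binary R\'enyi entropy of order $t$. The right side is the random coding exponent. Below the critical rate, this tail probability is thus exponentially larger than the meta-converse at the same input.
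\end{remark}

\begin{remark}
Theorem~\ref{thm-main} also gives a converse for Forney's variable-size list decoder \cite{forney}. Take any code with $\lceil e^{n(R+t)}\rceil$ words, where $R,t>0$, and list the messages whose posterior probability exceeds $e^{nR}$ times their prior probability. The posterior threshold is then about $e^{-nt}$. The transmitted message is missed exactly when $i\le nR$. For the channels of the theorem, the miss exponent is therefore at most $E(R)$, the exponent of unique decoding at rate $R$.
\end{remark}

\section{The Poor-Verd\'u Bound for DMCs with Zero Transitions}

We now take $\theta=1$ and consider an arbitrary DMC. Let $\Sc_a=\{b:w(b|a)>0\}$, and put
$$\Delta\triangleq\max\big\{-\log W_{a'}(\Sc_a):\Sc_a\cap\Sc_{a'}\ne\emptyset\big\}.$$
For a distribution $Q$ on $\xc$, let
$$E_0(s,Q)=-\log\sum_b\Big(\sum_aQ(a)\,w(b|a)^{\frac1{1+s}}\Big)^{1+s},\qquad\Esp(R)=\sup_{s\ge0,\,Q}\,[E_0(s,Q)-sR].$$
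We use two results of Shannon, Gallager and Berlekamp \cite{SGB67}. First, codes of rate $R'$ decoded into lists of any fixed size have error exponent at most $\Esp(R'')$ for every $0<R''<R'$. Second, if the sets $\Sc_a$ intersect pairwise (that is, the zero-error capacity is zero), then for all $R>0$,
\begin{equation}\label{zero}
E(R)\le E_{\rm x}\triangleq\max_Q\Big\{-\sum_{a,a'}Q(a)Q(a')\log\sum_b\sqrt{w(b|a)\,w(b|a')}\Big\}.
\end{equation}

We say that a DMC has \emph{product form} if there are positive functions $\phi,\psi$ with $w(b|a)=\phi(a)\psi(b)$ for all $b\in\Sc_a$. The BEC and the Z-channel both have product form.

\begin{theorem}\label{thm-zeros}
\begin{itemize}
\item[(a)] For every DMC and $R>0$, we have $E(R^+)\le\Epv(R)\le\Esp(R^-)$. If $R>\Delta$, then also $\Epv(R)\le E((R-\Delta)^-)$.
\item[(b)] For a DMC of product form, $\Esp(R)\le\Epv(R)\le\Esp(R^-)$ for all $R>0$.
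\item[(c)] For a DMC of product form whose supports $\Sc_a$ intersect pairwise and are not all equal, $\Epv(R)>E(R)$ for all sufficiently small $R>0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
\begin{enumerate}
\item We first prove (a). For large $\Lambda$, condition \eqref{beta} holds with $\beta=e^{-\Delta}$. So Lemma~\ref{lem-mem} and \eqref{sandwich} give both comparisons with $E$.

For the remaining bound, fix $0<R''<R'<R$ and a list size $L$. Draw $M=\lceil e^{nR'}\rceil$ codewords independently from any $P$. List those with $i(X_m;Y)>nR$, and truncate the list to $L$ entries. By Markov's inequality, $P\{u:i(u;y)>nR\}\le e^{-nR}$ for every possible output $y$. The incorrect codewords are independent of each other and of $Y$. So the expected list error probability is at most
$$\Pr[i(X;Y)\le nR]+\big(Me^{-nR}\big)^L.$$
Hence $\min\{\Epv(R),L(R-R')\}\le\Esp(R'')$. Let $L\to\infty$, and then let $R''\uparrow R$.

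\item We next prove (b). Fix $s\ge0$ and $Q$, and choose types $Q_n\to Q$. Let $P$ be uniform on the type class of $Q_n$, so that $P(u)\le(n+1)^{|\xc|}\prod_kQ_n(u_k)$. By the product form, all words $u$ of this type with $w(y|u)>0$ have the same likelihood $\omega(y)$. Let $r(y)$ be their total $P$-probability. Then $P_Y(y)=\omega(y)r(y)$, and $e^{-i(X;Y)}=r(Y)$ almost surely. Therefore
\begin{align*}
\Ex\big[e^{-s\,i(X;Y)}\big]&=\sum_y\omega(y)\,r(y)^{1+s}=\sum_y\Big(\sum_uP(u)\,w(y|u)^{\frac1{1+s}}\Big)^{1+s}\\
&\le(n+1)^{(1+s)|\xc|}\,e^{-nE_0(s,Q_n)}.
\end{align*}
The Chernoff bound gives $\Epv(R)\ge E_0(s,Q)-sR$. Together with (a), this proves (b).

\item Finally, let $Q$ attain the maximum in \eqref{zero}. Under the hypotheses of (c), $0<E_{\rm x}<\infty$. Let $\Sc_*$ be the intersection of the $\Sc_a$ with $Q(a)>0$, and write $\psi(\Sc)=\sum_{b\in\Sc}\psi(b)$. Since power means tend to the geometric mean,
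$$\lim_{s\to\infty}E_0(s,Q)=-\sum_aQ(a)\log\phi(a)-\log\psi(\Sc_*),$$
which is $+\infty$ if $\Sc_*$ is empty. On the other hand,
$$E_{\rm x}=-\sum_aQ(a)\log\phi(a)-\sum_{a,a'}Q(a)Q(a')\log\psi(\Sc_a\cap\Sc_{a'}).$$
We have $\Sc_*\subseteq\Sc_a\cap\Sc_{a'}$ whenever $Q(a)Q(a')>0$. So the limit exceeds $E_{\rm x}$ unless $\Sc_a=\Sc_*$ for all $a$ with $Q(a)>0$. In that case the corresponding rows are proportional, hence equal, which contradicts $E_{\rm x}>0$. Thus $E_0(s,Q)>E_{\rm x}$ for some finite $s$. For small $R>0$, we obtain $\Epv(R)\ge E_0(s,Q)-sR>E_{\rm x}\ge E(R)$.
\end{enumerate}
\end{IEEEproof}

By part (a), the conjecture holds for every DMC above its critical rate, where $E=\Esp$ and both are continuous. Part (b) gives a class for which the sphere-packing description of $\Epv$ is correct, and part (c) extends the BEC counterexample of \cite{vio}. Together with Theorem~\ref{thm-main}, this yields a dichotomy for support patterns without zero-error capacity.

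\begin{corollary}\label{cor-pattern}
Let $\xc$ and $\yc$ be finite, and let $\{\Sc_a\}_{a\in\xc}$ be pairwise intersecting sets with union $\yc$. The identity $E(R)=\Epv(R)$ holds for all $R>0$ and all DMCs with these supports if and only if $\Sc_a=\yc$ for every $a$.
\end{corollary}
\begin{IEEEproof}
If every $\Sc_a$ equals $\yc$, Theorem~\ref{thm-main} applies. Otherwise, the channel with $w(b|a)=1/|\Sc_a|$ on $\Sc_a$ satisfies the hypotheses of Theorem~\ref{thm-zeros}(c).
\end{IEEEproof}

\section{Conclusion}

We reversed the generalized Poor-Verd\'u inequality and deduced that the original Poor-Verd\'u bound equals the reliability function, at all positive rates, for positive DMCs, the power-constrained AWGN channel and positive finite-state channels. For DMCs, the bound can be loose only in the presence of zero transitions, and its loss is then at most a shift of $\Delta$ in rate.

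Two questions remain. Corollary~\ref{cor-pattern} classifies support patterns rather than individual channels, and we do not know exactly which channels with zero transitions satisfy the conjecture. Also, Theorem~\ref{thm-main} turns the low-rate reliability problem into an optimization over input distributions with no constraint on their support size, but does not solve that optimization. Since every sequence of inputs now certifies an achievable exponent for these channels, it is natural to look for structured inputs whose lower tail improves on the expurgated bound.

\end{document}
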